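# What Arbitrary Submodels Can Learn: Generalization and Capacity from the Remaining Rate Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodel training seeks one large network whose arbitrarily pruned copies all work. We determine how much such a network can learn. Consider wide ReLU networks of depth $r$, and submodels in which each neuron keeps at least a fraction $s$ of its incoming weights. The sample complexity of fitting data with every submodel is

$$V=\frac{r}{(1-s)^4}+\frac{r^2}{(1-s)^2},$$

up to logarithmic factors in the upper bound and a factor subpolynomial in $1/(1-s)$ in the lower bound. The upper bound does not depend on the widths, the input dimension, or any norm of the weights or inputs. It follows from a structural theorem: any prediction shared by all submodels can be recovered from $\tilde O((1-s)^{-2})$ uniformly random neurons per layer. Thus robustness to arbitrary weight masks guarantees generalization for a pruned predictor, and it also caps what a larger global model can memorize. No such cap holds for masks that delete whole neurons.

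## 1 Introduction

Clients with limited resources often train pruned copies $\theta\odot m$ of a large model $\theta$. Most theory for this paradigm concerns convergence (Yuan et al., 2022; Wang et al., 2023; Shulgin & Richtárik, 2023). *SubDisMO* (Anonymous) raises a statistical question: if arbitrarily pruned submodels are made to perform well, how does generalization depend on their remaining rates?

Its Theorem 2 multiplies a spectral-norm bound by $\prod_j(s_j+1/r)$. That bound retains a product of norms. It also rests on a perturbation estimate, Lemma 5 there, which at zero perturbation would say that masking never changes the output. We use neither statement.

We instead place the mask itself in the inner maximization:

$$\min_\theta\Big\{\hat{\mathcal L}_s(\theta)=\frac1n\sum_{i=1}^n\max_{m\in\mathcal M_s}\mathbf 1\big[y_if(\theta\odot m,x_i)\le0\big]\Big\}.\tag{1}$$

Here $y_i\in\{\pm1\}$, and $\mathcal M_s$ consists of the binary masks under which every neuron keeps at least a fraction $s$ of its incoming weights. So $\hat{\mathcal L}_s(\theta)=0$ means exactly that every submodel fits the training set.

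Two difficulties arise. *1) For the upper bound,* we have no Lipschitz constant, so an arbitrarily small approximation error may change the prediction. A compressed network must be tracked, layer after layer, by an actual binary mask. *2) For the lower bound,* a mask can cut any small group of inputs from each neuron. A large memory must therefore be read without relying on any particular cell.

Our contributions are the following.

- **Structure.** A sketch that reads $\tilde O((1-s)^{-2})$ random neurons per layer reproduces, with high probability, the prediction of some submodel in $\mathcal M_s$ (Theorem 1).
- **Generalization.** Both the sketch and that submodel have test error at most $\hat{\mathcal L}_s+\tilde O\big((\hat{\mathcal L}_sV/n)^{1/2}+V/n\big)$ (Theorem 2).
- **Optimality.** Both terms of $V$ are necessary, for memorization and for every learning algorithm (Theorem 3 and Corollary 1).

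For comparison, parameter counting gives $\tilde O(r^2h^2)$ at width $h$ (Bartlett et al., 2019). Our bound is $\tilde O(r^2)$ for every fixed $s<1$, however large $h$ is.

## 2 Related work

Spectral and Frobenius bounds (Bartlett et al., 2017; Neyshabur et al., 2018; Golowich et al., 2018) depend on weight norms. So do later size-independent bounds (Magen & Shamir, 2023; arXiv:2612.08890) and the all-layer margin bound of Wei & Ma (2020), which uses worst-case additive perturbations. The closest arguments to ours are by compression. Arora et al. (2018) compress noise-stable networks and bound the error of the compressed network. Hsu et al. (2021) sample neurons and obtain a bound in terms of spectral norms and stable ranks. To our knowledge, no earlier bound for (1) is free of both norms and widths.

Globerson & Roweis (2006) study adversarial feature deletion for linear classifiers. Hajnal et al. (1993) and Gál & Szegedy (1995) study circuits with imprecise or adversarially faulty gates. Our notion of capacity is the VC dimension of a partial concept class (Alon et al., 2021).

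We borrow several techniques: sampling of voters (Schapire et al., 1998), trimmed means (Lugosi & Mendelson, 2021), layerwise sign counting and bit extraction (Bartlett et al., 2019), and decoding polynomials along lines (Beaver & Feigenbaum, 1990).

## 3 Methodology

Fix widths $h_0,\dots,h_{r-1}$ and $h_r=1$. With $\sigma(a)=\max(a,0)$, the network computes

$$z_0=x\in\mathbb R^{h_0},\qquad a_j=\theta_jz_{j-1},\qquad z_j=\sigma(a_j),\qquad f(\theta,x)=a_r.$$

Weights and inputs are arbitrary real numbers. Let $p=1-s\in(0,1)$ be the pruning rate. A mask belongs to $\mathcal M_s$ if every row of $m_j$ has at most $ph_{j-1}$ zeros.

Let $J$ be the least positive integer with $2^J\ge2^{11}r(3J+4)^3/p^3$, so that $J=O(\ln(2r/p))$. For a failure probability $\beta\in(0,1)$ and a sufficiently large absolute constant $C$, set

$$\Delta=\frac p{3J+4},\quad \Lambda=C\ln\frac{2r}{p\beta},\quad \ell=\Big\lceil\frac{12p\Lambda}{\Delta^2}\Big\rceil,\quad k=\Big\lceil\frac{128\Lambda}{\Delta^2}\Big\rceil,\quad w=\ell+k.\tag{2}$$

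Thus $\ell=\tilde O(p^{-1})$ and $w=\tilde O(p^{-2})$.

A sample cannot estimate a sum of unbounded terms. Algorithm 1 has a different aim: it returns a value that some mask can nearly produce. If the largest terms decay rapidly, a mask can isolate one of them. Otherwise, many terms have comparable size, and a mask can use them to steer the sum to a prescribed target.

**Algorithm 1: Trim, for one neuron with $h$ inputs**

*Input:* a list $I$ of $w$ indices in $[h]$, and the terms $\hat t_v$ for $v\in I$.

1. Order indices by decreasing $|\hat t_v|$, breaking ties by index. Sort the first $\ell$ entries of $I$ in this order. For $i=0,\dots,J$, let the *pivot* $v_i$ be entry number $\lceil3(i+1)\Delta\ell\rceil$. Put $\tau_i=|\hat t_{v_i}|$ and $\Gamma=\Delta^2h/64$.
2. If no $i\in[J]$ satisfies both $\tau_i>0$ and $\tau_{i-1}\le\Gamma\tau_i$, return $\hat t_{v_0}$.
3. Otherwise take the least such $i$ and put $\tau=\tau_i$. The *head* consists of the indices up to and including $v_{i-1}$. The *band* consists of the following indices up to and including $v_i$. The rest form the *tail*.
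4. Let $\varphi(v)$ equal $0$ on the head, $\frac\tau2\operatorname{sgn}\hat t_v$ on the band, and $\hat t_v$ on the tail. Let $\hat M$ be $h$ times the average of $\varphi$ over the last $k$ entries of $I$.
5. With $\rho=\Delta h\tau/8$, return $\big(2\lfloor\hat M/(2\rho)\rfloor+1\big)\rho$.

**The sketch.** Draw $\omega=(I_0,\dots,I_{r-1})$, where $I_j$ lists $w$ uniform indices from layer $j$ and all draws are independent. Define

$$\hat z_0=x,\qquad \hat a_{j,u}=\operatorname{Trim}\big((\theta_{j,uv}\hat z_{j-1,v})_{v\in I_{j-1}}\big),\qquad \hat z_j=\sigma(\hat a_j).\tag{3}$$

These quantities are defined for every neuron $u$. The output $g_\omega(\theta,x)=\hat a_r$ depends only on the sampled inputs and on the weights among sampled neurons and the output neuron.

**The mask policy.** Construct $m_\omega(\theta,x)\in\mathcal M_s$ one layer at a time. For each neuron $u$, choose the admissible row whose masked preactivation is closest to $\hat a_{j,u}$, breaking ties by a fixed rule. This policy uses no labels.

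## 4 Theoretical Analysis

Our only assumption is that the network is wide.

**Assumption 1** *(Wide layers).* For $0\le j<r$, we have $h_j\ge128/\Delta^2$. This threshold is $O(p^{-2}\ln^2(2r/p))$.

### 4.1 Structure of arbitrary submodels

**Lemma 1** *(One neuron).* Let $h\ge128/\Delta^2$ and $\kappa\in[\Delta/8,\Delta/4]$. Fix $t,\hat t\in\mathbb R^h$ with $|t_v-\hat t_v|\le\kappa|\hat t_v|$ for all $v$. Let $T$ be the output of Trim on $\hat t$ with a uniformly random list. With probability at least $1-(2J+4)e^{-\Lambda}$, some set $Q$ with $|Q|\le ph$ satisfies

$$\Big|\sum_{v\notin Q}t_v-T\Big|\le\Big(\kappa+\frac\Delta{8r}\Big)|T|.$$

**Theorem 1** *(The sketch follows a submodel).* Under Assumption 1, for every $\theta$ and $x$,

$$\mathbb P_\omega\big[\operatorname{sgn}g_\omega(\theta,x)=\operatorname{sgn}f(\theta\odot m_\omega(\theta,x),x)\big]\ge1-\beta.$$

Both results are proved in Appendix C.

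**Remark 1.** The sketch reads only $w$ input coordinates. Suppose a balanced label is independent of every set of $w$ coordinates. Then, for any network under Assumption 1, all submodels are simultaneously correct with probability at most $1/2+\beta$.

### 4.2 Generalization bounds

**Lemma 2** *(Growth function).* Fix $\omega$ and $n$ inputs. As $\theta$ varies, the number $\Pi(n)$ of sign vectors that $g_\omega$ produces on these inputs satisfies

$$\ln\Pi(n)\le2r(r\ell^2+2w^2)\ln(40e\,rnw^3).$$

Write $\mathcal L(g)=\mathbb P_{x,y}[yg(x)\le0]$ for the test error.

**Theorem 2** *(Norm-free generalization).* Let Assumption 1 hold, and let any learning rule choose $\theta$ from $n$ i.i.d. examples. Fix $\zeta\in(0,1)$, take $\beta=\zeta/(3n)$, and draw $\omega$ independently. Put

$$\mathcal E=\frac Cn\Big(\frac r{p^4}+\frac{r^2}{p^2}\Big)\ln^7\frac{2nr}{p\zeta}.$$

With probability at least $1-\zeta$,

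$$\mathcal L(g)\le\hat{\mathcal L}_s(\theta)+\sqrt{\hat{\mathcal L}_s(\theta)\,\mathcal E}+\mathcal E\tag{4}$$

holds both for $g(x)=g_\omega(\theta,x)$ and for $g(x)=f(\theta\odot m_\omega(\theta,x),x)$.

The proofs are in Appendix D.

**Remark 2.** The full model is itself in $\mathcal M_s$. Its test error is therefore at most the right side of (4) plus the probability that two submodels disagree in sign. The added term involves no labels.

**Remark 3.** Enlarging the inner maximization in (1) only increases $\hat{\mathcal L}_s$. Hence (4) also holds when the remaining rate is imposed per layer, or when additive weight perturbations are included. Unequal rates are covered by $s=\max_js_j$.

### 4.3 Capacity and optimality

**Definition 1** *(Submodel capacity).* $\operatorname{Cap}(r,s)$ is the largest $n$ for which some depth-$r$ architecture under Assumption 1 and some $n$ inputs have the following property. For every labeling of these inputs, some $\theta$ has $\hat{\mathcal L}_s(\theta)=0$.

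**Theorem 3** *(Capacity).* For all $r$ and $p$,

$$\operatorname{Cap}(r,s)\le C\Big(\frac r{p^4}+\frac{r^2}{p^2}\Big)\ln^7\frac{2r}p.$$

There is an absolute $p_0>0$ such that, for $r\ge6$, $p\le p_0$ and $\lambda=\ln(1/p)$,

$$\operatorname{Cap}(r,s)\ge\max\Big\{\frac r{p^4}\,e^{-C\sqrt{\lambda\ln\lambda}},\ \ c\,\frac{r^2}{p^2}\Big\}.$$

**Corollary 1** *(All learners).* Let $n\ge\operatorname{Cap}(r,s)$. Every learning algorithm has expected error at least $(\operatorname{Cap}(r,s)-1)/(8n)$ on some distribution that all submodels of one network classify perfectly.

The upper bound is proved in Appendix D, and the lower bounds in Appendix E.

**Remark 4.** The two terms of $V$ come from different kinds of memory. The first uses cancellation among about $p^{-2}$ groups of neurons per layer. The second uses the orders of magnitude of the weights among about $p^{-1}$ groups. Pruning does not disturb these magnitudes, and each can store $\Theta(r)$ readable bits.

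## 5 Impact of Key Factors

**Impact of trimming.** The predictor in Theorem 2 cannot be replaced by the unpruned model.

**Proposition 1.** Let $p<1/2$. For every $H$, there are a distribution and a learning rule at depth one with $\hat{\mathcal L}_s(\theta)=0$ and full-model test error at least $1-n/H$.

*Proof.* Take $x=(\mathbf 1_H,e_i)\in\mathbb R^{2H}$ with $i$ uniform, and $y=1$. Give weight $1$ to the first $H$ coordinates. Give coordinate $H+i$ weight $0$ if $i$ was sampled, and weight $-2H$ otherwise. A mask deletes fewer than $H$ weights, so every submodel fits the sample. The full model outputs $-H$ at every unseen point. ∎

**Impact of mask structure.** When masks delete whole neurons, width does increase capacity.

**Proposition 2.** Let $p\le1/64$, and let $h$ be a power of two. Depth-two networks with $h$ inputs and $2h$ hidden neurons can fit every labeling of some $h-1$ points, under every deletion of a fraction $p$ of the inputs and of the hidden neurons.

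*Proof.* Use the nonconstant rows of the Walsh–Hadamard matrix, scaled to unit norm. Let $P$ be the orthogonal projection onto the span of the positively labeled rows. The network

$$h^{-1/2}\sum_u\big[2\sigma((Px)_u)-\sigma(x_u)\big]$$

outputs $y/2$ at each point. Deleting hidden neurons changes this by at most $2ph\cdot2/h=4p$. Deleting inputs moves $x$ by at most $\sqrt p$ in norm, which changes the output by at most a further $3\sqrt p$. Finally, $4p+3\sqrt p<1/2$. ∎

## 6 Conclusion

For wide ReLU networks that must work under arbitrary weight masks, sample complexity and capacity are governed by the depth and the remaining rate alone. The predictions shared by all submodels are already determined by a small random piece of the network. A method that seeks greater capacity from a larger global model must restrict its masks, for example to whole neurons, or allow some masks to fail.

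# Appendix

## A Notations

The letters $c$ and $C$ denote positive absolute constants that may change between uses. The notation $\tilde O$ hides powers of logarithms of $r$, $n$, $1/p$ and inverse failure probabilities. It hides no dependence on the widths. We take $\operatorname{sgn}0=0$.

## B Preliminary Lemmas

Besides the inequalities of Hoeffding and Bernstein, we use two published results.

**Lemma 3** *(Warren, 1968; Goldberg & Jerrum, 1995).* Any $P\ge1$ real polynomials of degree at most $r$ in $N$ variables realize at most $(8erP)^N$ sign vectors in $\{-1,0,1\}^P$.

**Lemma 4** *(Relative VC inequality; Boucheron et al., 2005, Section 5.1).* Suppose a class of classifiers has at most $\Pi(2n)$ error patterns on any $2n$ examples. Put $b=(\ln\Pi(2n)+\ln(4/\zeta))/n$. With probability at least $1-\zeta$, every classifier in the class satisfies $\mathcal L\le\hat{\mathcal L}+2\sqrt{\hat{\mathcal L}b}+4b$, where $\hat{\mathcal L}$ is its training error.

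## C Structure Analysis

**Proof of Lemma 1.** Rank all of $[h]$ in the order used by Algorithm 1. We first show that, with high probability,

$$(3i+2)\Delta h<\operatorname{rank}(v_i)\le(3i+4)\Delta h\qquad(0\le i\le J).\tag{5}$$

Among the first $\ell$ entries, the number with rank at most $\alpha h$ is binomial with success probability $\lfloor\alpha h\rfloor/h$. For each of the $2J+2$ thresholds in (5), its variance is at most $p\ell$. Since $1/h\le\Delta/2$, a violation requires a one-sided deviation of at least $\Delta\ell/2$. By Bernstein's inequality, each violation has probability at most $e^{-\Delta^2\ell/(12p)}\le e^{-\Lambda}$.

Assume (5). Then $\operatorname{rank}(v_J)\le ph$, so we may delete any subset of the indices up to $v_J$. Note also that $\Gamma\ge2$.

*Case 1: the algorithm returns in step 2.* Here $T=\hat t_{v_0}$ and $\tau_J\le\Gamma^{-J}|T|$. Delete all indices up to and including $v_J$, except $v_0$. The other surviving terms have total magnitude at most

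$$2h\Gamma^{-J}|T|\le\frac{2h}\Gamma\,2^{1-J}|T|=\frac{256}{2^J\Delta^2}|T|\le\frac\Delta{8r}|T|,$$

by the choice of $J$. Together with $|t_{v_0}-T|\le\kappa|T|$, this gives the claim.

*Case 2: the algorithm returns in step 5.* Put $M=\sum_{v\in[h]}\varphi(v)$. We have $|\varphi|\le\tau$, and the last $k$ entries of $I$ are independent of the pivots. Hoeffding's inequality gives $|\hat M-M|\le\rho$, except with probability $2e^{-k\Delta^2/128}\le2e^{-\Lambda}$. On this event,

$$|T-M|\le2\rho=\Delta h\tau/4,\qquad |T|\ge\rho.$$

Let the band contain $n_+$ positive and $n_-$ negative terms. By (5), $n_++n_-\ge\Delta h$. On the band, $\tau\le|\hat t_v|\le\Gamma\tau$, and $t_v$ has the sign of $\hat t_v$.

Let $S_+$ be the sum of $t_v$ over the tail and the positive part of the band. Define $S_-$ in the same way with the negative part. Then

$$S_+\ge\sum_{\rm tail}\hat t_v+\tau n_+-\kappa h\tau=M+\frac\tau2(n_++n_-)-\kappa h\tau\ge M+\frac{\Delta h\tau}4\ge T.$$

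By symmetry, $S_-\le T$.

Pass from $S_-$ to $S_+$ by removing the negative band terms and then inserting the positive ones, one at a time. Every intermediate sum is admissible, and each step has size at most $2\Gamma\tau$. One of these sums is therefore within $\Gamma\tau=\Delta\rho/8\le\kappa|T|$ of $T$. ∎

**Proof of Theorem 1.** Let $a_j$ and $z_j$ now denote the values in the network masked by $m_\omega(\theta,x)$. Both $a_j$ and $\hat a_j$ depend only on $I_0,\dots,I_{j-1}$.

Put $\kappa_j=\frac\Delta8(1+j/r)$. Call neuron $u$ of layer $j$ *good* if

$$|a_{j,u}-\hat a_{j,u}|\le\kappa_j|\hat a_{j,u}|.$$

All inputs count as good. Since $\kappa_j<1$, the two preactivations of a good neuron have the same sign, and hence $|z_{j,u}-\hat z_{j,u}|\le\kappa_j|\hat z_{j,u}|$.

Fix $j$ and $u$. For $v$ in layer $j-1$, let $z'_v=\hat z_{j-1,v}$ if $v$ is good, and $z'_v=z_{j-1,v}$ otherwise. The vectors

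$$t_v=\theta_{j,uv}z_{j-1,v},\qquad \hat t_v=\theta_{j,uv}z'_v$$

are independent of $I_{j-1}$ and satisfy the hypothesis of Lemma 1 with $\kappa=\kappa_{j-1}$.

If all entries of $I_{j-1}$ are good, Trim returns $\hat a_{j,u}$ on this $\hat t$. The mask policy chooses the closest admissible sum, so

$$\mathbb P[\text{all of }I_{j-1}\text{ is good and }u\text{ is not}]\le(2J+4)e^{-\Lambda}.$$

The list $I_j$ is independent of these events. Take a union bound over its entries and over the layers, using the output neuron in place of $I_r$. The output neuron is good except with probability $rw(2J+4)e^{-\Lambda}$, which is at most $\beta$ by (2). ∎

## D Generalization Bound

**Proof of Lemma 2.** Call the first $\ell$ entries of each list *core neurons*. At most $r\ell^2$ *core weights* join two core neurons.

Every output of Trim has the form $\hat a_{j,u}=\gamma\,\theta_{j,uv}\hat z_{j-1,v}$. Here $v$ is a core neuron, and $\gamma$ is $1$ or an odd multiple of $\Delta h_{j-1}/8$. The *record* of layer $j$ lists $(v,\gamma,\operatorname{sgn}\hat a_{j,u})$ for each sampled neuron $u$ and each of the $n$ inputs. In layer $r$ we use the output neuron.

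Fix the records of the layers before $j$. Following pivots backward expresses each sampled $\hat z_{j-1,v}$ as a fixed monomial in the core weights and the sampled weights of layer $j-1$. Each term $\hat t_v=\theta_{j,uv}\hat z_{j-1,v}$ is then a fixed monomial of degree at most $r$. Together, these terms involve at most $N=r\ell^2+2w^2$ variables.

Two rounds of sign tests determine the record of layer $j$.

1. The signs of $\hat t_v$, $\hat t_v\pm\hat t_{v'}$ and $\hat t_v\pm\Gamma\hat t_{v'}$ determine the order, the pivots and the branch taken. They also express $\hat M$ and $\rho$ as fixed linear combinations of the terms. This round uses at most $5nw^3$ polynomials.
2. Since $|\hat M|\le8\rho/\Delta$, the signs of $\hat M-2b\rho$ for integers $|b|\le4/\Delta+1$ determine the rounding. This round uses at most $nw^2$ polynomials.

By Lemma 3, each layer multiplies the number of possible records by at most $(40e\,rnw^3)^{2N}$. The last record contains the output signs. ∎

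**Proof of Theorem 2.** By (2), $\ell=O(J^2\Lambda/p)$ and $w=O(J^2\Lambda/p^2)$. Lemma 2 therefore gives

$$\ln\Pi(2n)\le CV\ln^7\frac{2nr}{p\zeta}.\tag{6}$$

Each of the following events fails with probability at most $\zeta/3$.

- The conclusion of Lemma 4, with $\zeta/3$ in place of $\zeta$, holds for the class $\{g_\omega(\theta,\cdot)\}_\theta$. This follows by conditioning on $\omega$.
- The sketch agrees in sign with its submodel on all training inputs. This follows from Theorem 1 and a union bound, after conditioning on the sample and $\theta$.
- The sketch and its submodel disagree on a set of test inputs of probability at most $1/n$. This follows from Theorem 1 and Markov's inequality.

On the second event, the training error of the sketch is at most $\hat{\mathcal L}_s(\theta)$. The first event and (6) then give (4) for the sketch. The third extends it to the submodel, after enlarging $C$. ∎

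**Proof of the upper bound in Theorem 3.** Take $n$ inputs as in Definition 1, and put $\beta=1/(2n)$. For each labeling, the sketch of the corresponding network fits all labels with probability at least $1/2$. By averaging, some $\omega$ realizes at least $2^{n-1}$ labelings.

Lemma 2 now gives $n-1\le CV\ln^7(2nr/p)$. Since $\ln V=O(\ln(2r/p))$, it follows that $n=O(V\ln^7(2r/p))$. ∎

## E Lower Bounds

Both constructions start from a *blueprint* network with weights $\alpha_{uv}$. We replace each neuron $v$, including each input, by a group of $N_v$ copies. Every copy of $v$ is joined to every copy of $u$ with weight $\alpha_{uv}/N_v$. Multiplying all group sizes by a large integer ensures Assumption 1.

Suppose group $v$ occupies a share $\pi_v$ of its layer, and all copies feeding $u$ have magnitude at most $Z$. Then masking the row of one copy of $u$ changes its preactivation by at most

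$$pZ\max_v|\alpha_{uv}|/\pi_v.\tag{7}$$

Groups that are identically zero may be omitted from this maximum.

A group is *on* if all its copies are positive, and *off* if all are zero. A *register* is a group passed to the next layer with weight $1$. If its share exceeds $p$, it keeps its on/off state under every mask. Unused depth is filled with initial layers that only pass registers forward.

### E.1 Capacity $cr^2/p^2$

Let $R=\lfloor(r-2)/3\rfloor$ and $K=\lfloor(1/(2p)-10)/3\rfloor$. We use at most $3K+10\le1/(2p)$ equal groups per layer. Every row therefore keeps at least half of every group.

Nonzero blueprint weights have the form $\pm B^\alpha$ with $B$ large. A quantity has *level* $e$ if it is $\Theta(B^e)$ as $B\to\infty$, uniformly over copies and masks. Since half of each group survives, the following rules hold for large $B$:

- If the highest positive term of a neuron has level $e$, and all negative terms have lower level, the neuron has level $e$.
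- If there is no positive term, or some negative term has higher level than all positive terms, the neuron is off.

There are finitely many inputs and labelings, so one value of $B$ suffices.

**Inputs.** Index the points by $(t,a,b,l)\in[R]\times[K]^2\times[R]$. The input registers are

$$U=1,\quad T^\pm=B^{\pm2t},\quad P^\pm=B^{\pm2l},\quad A_{a'}=\mathbf 1[a'=a],\quad F_{b'}=\mathbf 1[b'\ne b].$$

The expression $G_i(T)=B^{-2i}T^++B^{2i}T^-$ has level $0$ if $i=t$, and level at least $2$ otherwise. Define $G_i(P)$ in the same way.

Write the labels as bits $y_{t,a,b,l}\in\{0,1\}$, and put

$$E(t,a,b)=\sum_{l=1}^Ry_{t,a,b,l}\,2^{-l}+2^{-R-1}\in(0,1).$$

**Lookup.** In layer $i\le R$, for each $b'\in[K]$, include the neuron

$$\sigma\Big(\sum_{a'}B^{E(i,a',b')}A_{a'}-B^2F_{b'}-G_i(T)\Big).$$

It is off unless $i=t$ and $b'=b$, in which case it has level $E(t,a,b)$. Add these neurons into a register. At layer $R+1$, that register has a value $Z_1$ of level $E(t,a,b)$.

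**Extraction.** Abbreviate $y_i=y_{t,a,b,i}$, and put $e_i=\sum_{j=i}^Ry_j2^{-j}+2^{-R-1}$. For $i=1,\dots,R$, suppose that $Z_i$ has level $e_i$. Use two layers, passing values forward as needed, to compute

$$H_i=\sigma\big(B^{-2^{-i}}Z_i-U\big),$$

and then

$$H_i'=\sigma(Z_i-BH_i),\qquad Y_i=\sigma\big(H_i-G_i(P)\big).$$

If $y_i=1$, then $H_i$ has level $e_{i+1}>0$ and $H_i'$ is off. If $y_i=0$, then $e_i<2^{-i}$, so $H_i$ is off and $H_i'$ has level $e_{i+1}$. In both cases, the sum $Z_{i+1}=H_i+H_i'$ has level $e_{i+1}$.

The neuron $Y_i$ has positive level if $i=l$ and $y_l=1$, and is off otherwise. Accumulate the $Y_i$ in a register, and output $\sum_iY_i-U$ at depth $3R+2$. Every submodel returns the correct label on all $R^2K^2\ge cr^2/p^2$ points. ∎

### E.2 Capacity $rp^{-4}e^{-C\sqrt{\lambda\ln\lambda}}$

If $r>p^{-2}$, the bound follows from Appendix E.1. So assume $r\le p^{-2}$, and put $R=\lfloor(r-1)/5\rfloor$.

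Let $q$ be the least power of $4$ with $\ln q\ge\sqrt{\lambda\ln\lambda}$. Let $D$ be the largest integer such that $H=q^D$ satisfies

$$\eta:=p\sqrt H\le q^{-C_0},$$

where the absolute constant $C_0$ is chosen below. For small $p$, we have $1\le D\le2\lambda/\ln q$, $q\ge\max(4D+6,\lambda)$ and $8q^3p\le1$.

Put $G=\mathbb F_q^D$, and identify its additive group with bit strings. Its characters are $\chi_\xi(z)=(-1)^{\langle\xi,z\rangle}$. Split the bits of each field coordinate into pairs, and let $b(z)$ be the product of $(-1)^{z'z''}$ over all pairs $(z',z'')$. The functions $b_v=b\chi_v$, for $v\in G$, have three properties:

- They form an orthogonal basis of the functions on $G$.
- Each is a product of $D$ signs, one determined by each field coordinate.
- Every $\chi_\xi$ has coefficients $\pm H^{-1/2}$ in this basis. Indeed, $\sum_zb_v(z)\chi_\xi(z)$ factors into one sum equal to $\pm2$ for each pair of bits.

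Fix $F_0\subset\mathbb F_q$ of size $\lceil q/(2D)\rceil$, and put $A=F_0^D$.

**Lemma 5** *(Flat encoding).* For every $y:G\times A\to\{\pm1\}$, there are tables $S_{i,\mu}:G\to\{\pm1\}$, indexed by $i\in G$ and $\mu\in\mathbb F_q\setminus\{0\}$, such that

$$\prod_{\mu\ne0}S_{i,\mu}(a+\mu u)=y(i,a)\qquad(a\in A,\ u\in G).\tag{8}$$

Moreover, the transforms $\hat S_{i,\mu}(\xi)=H^{-1/2}\sum_zS_{i,\mu}(z)\chi_\xi(z)$ satisfy, for all indices,

$$|\hat S_{i,\mu}(\xi)|\le q,\qquad\Big|H^{-1/2}\sum_{i\in G}\hat S_{i,\mu}(\xi)\,b_v(i)\Big|\le q.\tag{9}$$

*Proof.* Let $\psi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Interpolation on $A$ gives polynomials $P_i$ with $\psi(P_i(a))=y(i,a)$ and total degree at most $D(|F_0|-1)\le q-2$. Draw independent uniform polynomials $Q_i$ of total degree at most $q-3$, and set

$$S_{i,\mu}(z)=\psi\big(P_i(z)+\mu Q_i(z)\big).$$

The polynomial $\mu\mapsto P_i(a+\mu u)+\mu Q_i(a+\mu u)$ has degree at most $q-2$, so its values sum to zero over $\mathbb F_q$. In characteristic two, its sum over $\mu\ne0$ therefore equals $P_i(a)$. This proves (8).

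The values of $Q_i$ at any $q-2$ distinct points are independent and uniform. Indeed, a product of $q-3$ affine functions can be chosen to vanish at all of these points except any prescribed one. Hence, for fixed $\mu$, the $H^2$ signs $S_{i,\mu}(z)$ are uniform and $(q-2)$-wise independent.

Each quantity in (9) is a linear form in these signs with a unit coefficient vector. Its moment of order $q-2$ is at most $(q-3)!!\le q^{(q-2)/2}$. By Markov's inequality, its magnitude exceeds $q$ with probability at most $q^{-(q-2)/2}\le q^{-2D-2}$. There are fewer than $2q^{2D+1}$ such quantities, so some choice satisfies all the bounds. ∎

We also use two identities, both checked by direct evaluation. For integers $0\le\nu\le q-1$,

$$(-1)^\nu=\sigma(\nu+1)-3\sigma(\nu)+4\sum_{l=1}^{q-2}(-1)^{l+1}\sigma(\nu-l).\tag{10}$$

For $|x|\le q$ and $\chi=\pm1$,

$$\chi x=\frac12\sum_{e,e'=\pm1}ee'\,\sigma(ex+e'q\chi).\tag{11}$$

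**Registers.** Index the points by $(t,i,a)\in[R]\times G\times A$. The input registers hold:

- a constant $U=1$ and an accumulator $Y=0$;
- the bits of $t-1$ and their complements;
- the indicators $\mathbf 1[i_d\ne\alpha]$ and $\mathbf 1[a_d\ne\alpha]$, for $d\in[D]$ and $\alpha\in\mathbb F_q$.

There are at most $q^3$ registers, and they share half of each layer equally. The working neurons below share the other half equally. In layers without working neurons, that half is zero.

A register can *veto* a neuron through a sufficiently negative weight. When the register is on, the neuron is then off under every mask. When the register is off, the veto contributes exactly zero. Such weights can be chosen layer by layer, because there are finitely many inputs and masks.

In each layer, the copies of $U$ lie in $[(1-4q^3p)\gamma,\gamma]$ for some $\gamma>0$ depending on the mask. To see this inductively, note that their mean $\gamma'$ is at least $\gamma/2$. Each copy in the next layer then lies in $[\gamma'-2q^3p\gamma,\gamma']\subseteq[(1-4q^3p)\gamma',\gamma']$.

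**Blocks.** We use $R$ consecutive blocks of five layers. Block $t'$ stores the tables from Lemma 5 for the labels with $t=t'$.

Fix a mask, and measure activations in units of the value $\gamma$ at the start of the block. Throughout the block, $U=1\pm q^{O(1)}p$, and $U$ supplies all additive constants. The exponents hidden in $q^{O(1)}$ below are absolute and do not depend on $C_0$.

*Layer 1.* Compute $\mathbf 1[i_d=\alpha]$ and $\mathbf 1[a_d=\alpha]$ by copying $U$ subject to the corresponding veto. Every copy has error at most $q^{O(1)}p$.

*Layer 2.* For each $v\in G$, the number $\nu$ of negative factors of $b_v(i)$ is a sum of these indicators. The same holds for $b_v(a)$. Compute the $q$ ReLUs in (10) for each such count, using $2qH$ neurons. By (7), every copy has error at most $q^{O(1)}p$.

*Layer 3.* Compute the $4(q-1)H$ neurons

$$\sigma\big(\pm\hat S_{i,\mu}(\xi)\pm q\chi_\xi(a)\big).$$

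To do so, expand both terms in the basis $(b_v)$ and apply (10). By (9), all resulting weights have magnitude at most $4qH^{-1/2}$. The inherited error is at most $2qH\cdot4qH^{-1/2}\cdot q^{O(1)}p=q^{O(1)}\eta$. By (7), the mask error obeys the same bound. Thus every copy has error at most $q^{O(1)}\eta$ and magnitude at most $q^{O(1)}$.

*Layer 4.* Fourier inversion gives

$$S_{i,\mu}(a+\mu u)=H^{-1/2}\sum_\xi\chi_\xi(\mu u)\,\chi_\xi(a)\hat S_{i,\mu}(\xi).$$

By (11), this is a linear combination of layer 3. For each $u\in G$, form

$$\nu_u=\frac12\sum_{\mu\ne0}\big(1-S_{i,\mu}(a+\mu u)\big),$$

and compute its $q$ ReLUs from (10).

For each $\mu\ne0$, the map $u\mapsto\mu u$ is a bijection. Apply Parseval's identity to the errors of the group averages in layer 3. It shows that the error of the unmasked preactivations has root mean square at most $q^{O(1)}\eta$ over $u$.

The weights from the working neurons of layer 3 have magnitude at most $H^{-1/2}$. By (7), masking adds at most $q^{O(1)}\eta$ to the error of every copy. Hence all copies indexed by $u$ have error at most some $e_u$, where $H^{-1}\sum_ue_u\le q^{O(1)}\eta$.

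*Layer 5.* Use one decision neuron with ideal preactivation

$$H^{-1}\sum_u(-1)^{\nu_u}=y(t',i,a),$$

as given by (8) and (10). Its weights have magnitude at most $4/H$.

Under any mask, replacing layer 4 by its ideal values changes this preactivation by at most $4qH^{-1}\sum_ue_u$. On the ideal values, (7) bounds the mask error by $q^{O(1)}p$. The total error is at most $q^{O(1)}\eta$, which is below $1/2$ once $C_0$ is large enough.

Finally, veto the decision neuron whenever a bit of $t-1$ differs from that of $t'-1$. It is now on if $t=t'$ and the label is $+1$, and off otherwise.

**Output.** Add the decision neurons into $Y$. At depth $5R+1$, output a sufficiently large multiple of the sum of $Y$ and the last decision neuron, minus $U$. Every submodel is correct.

By the maximality of $D$, we have $H\ge p^{-2}q^{-2C_0-1}$. The number of points is therefore

$$RH|A|\ge\frac{RH^2}{(2D)^D}\ge\frac r{p^4}\,e^{-C\sqrt{\lambda\ln\lambda}}.$$

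This completes the proof of Theorem 3. ∎

**Proof of Corollary 1.** Take $N=\operatorname{Cap}(r,s)$ points as in Definition 1, and label them uniformly at random. Give mass $1/(2n)$ to each of the first $N-1$ points and the remaining mass to the last.

Each of the first $N-1$ points is absent from the sample with probability at least $1/2$. Any learner then misclassifies it with probability at least $1/2$. The expected error is at least $(N-1)/(8n)$ on average over labelings, and hence for some labeling. ∎

## F Additional Discussion

**Limitations.** Objective (1) is a worst case over masks. It is stronger than good performance under the random masks used in the experiments of *SubDisMO*, and we do not claim that their algorithm minimizes it.

The upper bounds concern fully connected networks without biases, under Assumption 1. Their constants are large, so they describe scaling and do not give useful numerical certificates.

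The lower bounds use the per-neuron budget $\mathcal M_s$ and leave a subpolynomial gap in the first term of $V$. When a layer may distribute its deletions freely among its neurons, all our upper bounds remain valid, but we do not determine the optimal exponent.
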